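\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\JD}{\mathrm{JD}}
\newcommand{\norm}[1]{\lVert #1\rVert_{1}}

\begin{document}

\title{Bounding network-reconstruction error by merging patch entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One can rebuild a network by sampling $k$-node patches, approximating each patch
with a dictionary of `latent motifs', and averaging the approximations where they
overlap. Lyu, Kureh, Vendrow, and Porter showed that this procedure converges to
an explicit network whose Jaccard error is at most the mean patch error divided by
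$2(k-1)$. We give a short proof of their theorem. The error bound follows from one
fact: merging coordinates cannot increase the Jaccard distance between two
nonnegative vectors. This also gives a sharper bound, which holds after any number
of samples. Our only external input is the ergodic theorem for finite Markov chains.
\end{abstract}

\maketitle

Small subgraphs carry much information about a large network, and it is natural to
ask whether approximating them well suffices to approximate the whole network. The
`network denoising and reconstruction' (NDR) algorithm of Lyu, Kureh, Vendrow, and
Porter~\cite{LKVP}, which extends an algorithm in~\cite{LNB}, makes this question
precise. It samples walks of $k$ nodes with a Markov chain~\cite{LMS}, fits the
weight matrix (i.e., the `patch') of each walk by a nonnegative combination of
latent motifs, and gives each node pair the mean of its fitted weights. The main
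theorem of~\cite{LKVP} (Theorem~F.10, on guarantees for NDR on non-bipartite
networks) says that the output converges, identifies the limit, and bounds its
Jaccard distance from the input.

In the present paper, we prove this theorem by recognizing the input and the output
as merged versions of two lists of patch entries. We first explain this idea and
compare it with earlier work. The Supplementary Information (SI) contains the
definitions (Appendix~\ref{sec:setup}) and the complete proof
(Appendix~\ref{sec:proof}).

\subsection*{Motivating example: Two estimates of one edge}

Suppose that an edge of weight $1$ occurs in two patches, where it receives the
fitted weights $1/2$ and $3/2$. The Jaccard distance is $1$ minus the ratio of the
sum of the coordinatewise minima to the sum of the coordinatewise maxima. For the
lists $(1,1)$ and $(1/2,3/2)$, it is $2/5$. If we merge the two coordinates by
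adding them, both lists become $(2)$ and the distance drops to $0$. It can never
rise, because merging can only increase the sum of the minima and decrease the sum
of the maxima.

\subsection*{Network reconstruction as merging}

Now list all entries of all patches, once with their true values and once with
their fitted values. Merge the entries that refer to the same node pair. The first
list becomes the original network and the second becomes its reconstruction, with
each node pair weighted by how often it is sampled. Consequently,
\[
 \text{Jaccard error of the network}\;\le\;\text{Jaccard error of the list of patches}.
\]
The right-hand side is the mean patch error divided by a quantity that is at least
the mean total weight of a patch. The walk itself contributes at least $2(k-1)$ to
that weight, and the bound of~\cite{LKVP} follows.

\subsection*{Conclusions and outlook}

The error bound is a deterministic property of averaging. It needs no convergence
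or mixing, so one can evaluate it during a run (Remark~\ref{rmk:finite}).
Probability enters only to identify the limit. The merging step does not use the
shape of the patches, so it is also available for templates other than chains.

\subsection*{Limitations and further discussion}

We do not address how to learn a dictionary, which is the subject of separate
theorems in~\cite{LKVP}. Two points about the reconstruction theorem need care.

First, the theorem in~\cite{LKVP} includes an auxiliary comparison between the
weighted and unweighted Jaccard distances. If one samples only paths and some edge
is never visited, this comparison can be false. We prove it with a correction term
$\delta$ that vanishes in all other cases and cannot be reduced
(Remark~\ref{rmk:delta}). The convergence, the formula for the limit, and the main
error bound need no correction.

Second, the pseudocode for the pivot chain in~\cite{LKVP} differs from the chain
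that is analyzed there. Our proof covers both (Remark~\ref{rmk:pivot}).

\section*{Methods}

\subsection*{A comparison with the proof in~\cite{LKVP}}

The proof in~\cite{LKVP} is the only earlier one that we know. It estimates the
numerator and the denominator of the Jaccard distance separately, in each case by
expanding and rearranging sums over node pairs, patch positions, and walks. We
move the whole ratio to the level of patches in one step, after which the
denominator bound is immediate. We also replace three propositions about the
samplers by one statement about empirical frequencies, which needs no aperiodicity,
return times, or Markov property of the accepted samples (see Table~\ref{table}).
We retain from~\cite{LKVP} the use of the ergodic theorem, the count of $2(k-1)$
entries along a walk, and the comparison of weights by their extreme values.

\begin{table}[htbp]
\centering\small
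\begin{tabular}{l|l|l}
\hline
Step & Lyu et al.~\cite{LKVP} & This paper\\
\hline
Error bound & two multiple-sum calculations & one merging inequality\\
Glauber and exact pivot chains & quoted from~\cite{LMS} (Prop.~F.1) & proved directly\\
Approximate pivot chain & return times (Prop.~F.2) & no separate argument\\
Path sampling & a second Markov chain (Prop.~F.3) & a ratio of frequencies\\
Unweighted distance & Prop.~F.8 & one line\\
\hline
\end{tabular}
\medskip
\caption{The steps of the two proofs.}
\label{table}
\end{table}

\subsection*{Other related work}

Our tools are not new. Patch averaging comes from image processing~\cite{EA}. The
merging inequality is a Jaccard form of the classical data-processing inequality
for total variation, and Moulton and Jiang~\cite[Lemma~V.2]{MJ} proved the same
monotonicity for a different Jaccard-type index. The Glauber and exact pivot chains
are due to Lyu, M\'emoli, and Sivakoff~\cite{LMS}. We connect the states of the
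Glauber chain by folding a walk onto one edge, which is a known argument for
homomorphisms of trees; see Wrochna~\cite[Prop.~9]{W}.

\appendix
\bigskip
\begin{center}
\textbf{\large Supplementary Information}
\end{center}

\section{Problem formulation}\label{sec:setup}

\subsection{Definitions and notation}

Fix $k\ge2$ and write $[k]=\{1,\dots,k\}$. A \emph{network} $\G=(V,A)$ consists of
a finite set $V$ and a matrix $A:V^2\to[0,\infty)$. As in~\cite{LKVP}, we assume
throughout that
\begin{itemize}
\item[(a)] $A(u,v)>0$ if and only if $A(v,u)>0$, and the graph that has these pairs
as its edges (with loops allowed) is connected and non-bipartite.
\end{itemize}
A \emph{$k$-walk} is a sequence $\x=(x_1,\dots,x_k)$ with
$w(\x):=\prod_{i<k}A(x_i,x_{i+1})>0$. (In~\cite{LKVP}, it is also called a
homomorphism from the $k$-chain $F$ to $\G$.) It is a \emph{$k$-path} if its
entries are distinct. Let $\Omega$ be the set of $k$-walks. The \emph{patch} of
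$\x$ is the $k\times k$ matrix $A_\x(a,b)=A(x_a,x_b)$.

We write $\norm{\cdot}$ for the sum of the absolute values of all entries, and
$\wedge$ and $\vee$ for the entrywise minimum and maximum. The \emph{Jaccard
distance} between nonnegative functions $f,g$ on a finite set, not both zero, is
\begin{equation}\label{eq:JD}
 \JD(f,g):=\frac{\norm{f-g}}{\norm{f\vee g}}
 =1-\frac{\norm{f\wedge g}}{\norm{f\vee g}}\,.
\end{equation}

\subsection{Motif-sampling algorithms}\label{sec:samplers}

One runs either of the following chains on $\Omega$ from an arbitrary initial walk.
Each has a strictly positive target distribution $\pi_0$.

The \emph{Glauber chain} has the target $\pi_0\propto w$. It picks $i\in[k]$
uniformly and redraws $x_i$ from its conditional law under $\pi_0$, given the other
entries.

A \emph{pivot chain} moves $x_1$ by an irreducible transition matrix $P$ on $V$
with stationary distribution $p$. It then draws a walk $\y$ that starts at the new
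node with probability $q(\y)$, where $q>0$ sums to $1$ over the walks with any
given first node. Its target is $\pi_0(\x)=p(x_1)q(\x)$.

The two pivot chains that are analyzed in~\cite{LKVP} have $q(\x)=w(\x)/h(x_1)$,
where $h(u)=\sum_{\x:\,x_1=u}w(\x)$. Their matrix $P$ is the Metropolis--Hastings
correction of the random walk $Q(u,v)=A(u,v)/\sum_zA(u,z)$. That is,
\[
 p(u)P(u,v)=\min\{p(u)Q(u,v),\,p(v)Q(v,u)\}\qquad(u\ne v)\,.
\]
The right-hand side is symmetric and is positive on edges, so $p$ is indeed
stationary and $P$ is irreducible. The \emph{exact} chain takes $p\propto h$, so
that $\pi_0\propto w$. The \emph{approximate} chain takes $p$ to be uniform.

Let $S=\Omega$ for \emph{walk sampling}. For \emph{path sampling}, let $S$ be the
set of $k$-paths, which must be nonempty for the algorithm to be defined. The
samples $\x^{1},\x^{2},\dots$ are the successive states of the chain, from time $1$
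on, that lie in $S$. Let $\mu_t$ be the empirical distribution of
$\x^1,\dots,\x^t$, and let
\[
 \pi:=\pi_0(\,\cdot\mid S)\,.
\]
This includes all four distributions $\pi_{F\to\G}$, $\pi_{F\hookrightarrow\G}$,
$\hat\pi_{F\to\G}$, and $\hat\pi_{F\hookrightarrow\G}$ of~\cite{LKVP}.

\subsection{The NDR algorithm}

Fix a set $I\subseteq[k]^2$ of patch positions. Ordinary reconstruction uses
$I=[k]^2$, and the denoising variant omits the on-chain positions. Given a
nonnegative dictionary $W$, the algorithm fits $A_\x$ on $I$ by nonnegative least
squares with an $L_1$ penalty $\lambda\ge0$. We use only that the fit $\hat A_\x$
is a nonnegative $k\times k$ matrix that is determined by $\x$. For $e\in V^2$, the
output $\hat A_t(e)$ after $t$ samples is the mean of $\hat A_{\x^s}(a,b)$ over all
$s\le t$ and $(a,b)\in I$ with $(x^s_a,x^s_b)=e$. An empty mean is $0$.

Define $\phi:\Omega\times I\to V^2$ by $\phi(\x,a,b)=(x_a,x_b)$. For a distribution
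$\mu$ on $\Omega$, set
\begin{equation}\label{eq:R}
 m_\mu(e):=\sum_{\phi(\x,a,b)=e}\mu(\x)\,,\qquad
 R_\mu(e):=\frac1{m_\mu(e)}\sum_{\phi(\x,a,b)=e}\mu(\x)\hat A_\x(a,b)\,,
\end{equation}
with $R_\mu(e)=0$ if $m_\mu(e)=0$. The definition of the output then reads
$\hat A_t=R_{\mu_t}$. In the notation of~\cite{LKVP}, $m_\pi(u,v)$ is the expected
number of visits $\E_{\x\sim\pi}[N_{uv}(\x)]$, and $R_\pi$ is the formula for the
limit. The \emph{weighted Jaccard distance} is
\[
 \JD_\mu(A,B):=\JD(m_\mu A,\,m_\mu B)\,,
\]
with entrywise products. Finally, let $\rho$ be the ratio of the largest value of
$m_\pi$ to its smallest positive value, and let $\delta$ be the fraction of
$\norm{A}$ that lies on pairs with $m_\pi=0$.

\section{Convergence and error analysis}\label{sec:proof}

\subsection{Convergence of the samplers}

We use the ergodic theorem~\cite[Theorems~1.7.7 and~1.10.2]{N}: \emph{the empirical
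distribution of an irreducible Markov chain on a finite set converges almost
surely, from any initial state, to its stationary distribution.}

\begin{prop}\label{prop:freq}
For each sampler in Appendix~\ref{sec:samplers}, $\mu_t\to\pi$ almost surely.
\end{prop}

\begin{proof}
A pivot chain goes from $\x$ to $\y$ in $n\ge1$ steps with probability
$P^n(x_1,y_1)q(\y)$. It is therefore irreducible, and it preserves $\pi_0$ because
$pP=p$.

The Glauber chain preserves $\pi_0$ because it resamples from conditional laws of
$\pi_0$. It can move, in either direction, between any two walks that differ in one
entry. Call a walk $[u,v]:=(u,v,u,v,\dots)$ a \emph{zigzag}. If $\x$ is not a
zigzag, take the largest $j$ with $x_j\ne x_{j+2}$. Then $x_{j+1}=x_{j+3}=\cdots$
is a neighbor of $x_j$, so we can overwrite $x_{j+2},x_{j+4},\dots$ by $x_j$, one
at a time. The walk now alternates from position $j$ on, so repeating this step
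leads to a zigzag. By~(a), any two nodes are joined by walks of both parities.
Hence any two zigzags have the form $[v_1,v_2]$ and $[v_{2n-1},v_{2n}]$ for some
walk $v_1,\dots,v_{2n}$. Overwriting the odd and the even entries in turn gives
\[
 [v_1,v_2]\to[v_3,v_2]\to[v_3,v_4]\to\cdots\to[v_{2n-1},v_{2n}]\,,
\]
so this chain is also irreducible.

In both cases, the empirical distribution $\nu_n$ of the states at times
$1,\dots,n$ tends to $\pi_0$ almost surely. Because $\pi_0(S)>0$, the $t$th sample
arrives at a finite time $n_t\ge t$, and
$\mu_t=\nu_{n_t}(\,\cdot\mid S)\to\pi_0(\,\cdot\mid S)=\pi$.
\end{proof}

\subsection{Reconstruction guarantees}

For a map $\phi:C\to D$ between finite sets and a function $f$ on $C$, the
\emph{merged} function on $D$ is $\phi_*f(e):=\sum_{\phi(c)=e}f(c)$.

\begin{prop}[Merging inequality]\label{prop:merge}
If $f,g\ge0$ are not both zero, then $\JD(\phi_*f,\phi_*g)\le\JD(f,g)$.
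\end{prop}

\begin{proof}
Merging preserves order, so $\phi_*f\wedge\phi_*g\ge\phi_*(f\wedge g)$ and
$\phi_*f\vee\phi_*g\le\phi_*(f\vee g)$. It also preserves total sums. The last
ratio in~\eqref{eq:JD} therefore cannot decrease.
\end{proof}

We can now state and prove the main theorem. The third expression
in~\eqref{eq:main} and the term $\delta$ are our additions to the statement
in~\cite{LKVP}.

\begin{theorem}[Guarantees for NDR; {\cite[Theorem~F.10]{LKVP}}]\label{thm:main}
Let $\G$ satisfy \textup{(a)}. For every dictionary and every sampler in
Appendix~\ref{sec:samplers}, the following hold.
\begin{itemize}
\item[\textbf{(i)}] \textup{(Convergence)} Almost surely, $\hat A_t$ converges to a
matrix $\hat A_\infty:V^2\to[0,\infty)$.
\item[\textbf{(ii)}] \textup{(Limit)} This matrix is $\hat A_\infty=R_\pi$.
\item[\textbf{(iii)}] \textup{(Error bounds)} If $I=[k]^2$ and $A$ takes values in
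$\{0\}\cup[1,\infty)$, then
\begin{equation}\label{eq:main}
 \frac{\JD(A,\hat A_\infty)-\delta}{\rho}
 \;\le\;\JD_\pi(A,\hat A_\infty)
 \;\le\;\frac{\E_{\x\sim\pi}\norm{A_\x-\hat A_\x}}{\E_{\x\sim\pi}\norm{A_\x\vee\hat A_\x}}
 \;\le\;\frac{\E_{\x\sim\pi}\norm{A_\x-\hat A_\x}}{2(k-1)}\,.
\end{equation}
For walk sampling, $\delta=0$. For path sampling, $\delta=0$ exactly when the ends
of each edge lie on a common $k$-path.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with \textbf{(i)} and \textbf{(ii)}. If $m_\pi(e)>0$, then
$\mu\mapsto R_\mu(e)$ is continuous at $\pi$, so Proposition~\ref{prop:freq} gives
$\hat A_t(e)=R_{\mu_t}(e)\to R_\pi(e)$. If $m_\pi(e)=0$, then no walk in $S$ visits
$e$, so $\hat A_t(e)=0=R_\pi(e)$ for all $t$.

For \textbf{(iii)}, define the true and fitted lists on $\Omega\times[k]^2$ by
\[
 f(\x,a,b)=\pi(\x)A_\x(a,b)\,,\qquad g(\x,a,b)=\pi(\x)\hat A_\x(a,b)\,.
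\]
By~\eqref{eq:R}, we have $\phi_*f=m_\pi A$ and $\phi_*g=m_\pi\hat A_\infty$. The
middle inequality in~\eqref{eq:main} is thus Proposition~\ref{prop:merge}. The last
inequality holds because the $2(k-1)$ entries $A_\x(a,b)$ with $|a-b|=1$ are
positive by~(a), and hence are at least $1$.

For the first inequality, let $c$ be the smallest positive value of $m_\pi$. We
have $m_\pi\le\rho c$ everywhere and $\hat A_\infty=0$ wherever $m_\pi=0$, so
\[
 \JD_\pi(A,\hat A_\infty)
 \ge\frac{c\,\bigl(\norm{A-\hat A_\infty}-\delta\norm{A}\bigr)}
         {\rho c\,\norm{A\vee\hat A_\infty}}
 \ge\frac{\JD(A,\hat A_\infty)-\delta}{\rho}\,.
\]
Finally, $m_\pi(u,v)>0$ exactly when some walk in $S$ contains $u$ and $v$. For
walk sampling and an edge $(u,v)$, the zigzag $[u,v]$ is such a walk.
\end{proof}

The following remarks are not needed for the proof.

\begin{remark}[Finite runs]\label{rmk:finite}
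The proof of the last two inequalities in~\eqref{eq:main} works with any
distribution $\mu$ and its reconstruction $R_\mu$ in place of $\pi$ and
$\hat A_\infty$. Take $\mu=\mu_t$. Under the hypotheses of \textbf{(iii)}, every
run then satisfies
\[
 \JD_{\mu_t}(A,\hat A_t)\le\frac{1}{2(k-1)\,t}\sum_{s=1}^t\norm{A_{\x^s}-\hat A_{\x^s}}
 \qquad\text{for all } t\ge1\,.
\]
\end{remark}

\begin{remark}[The term $\delta$ is necessary]\label{rmk:delta}
Take $\lambda=0$, and let the dictionary consist of the normalized patches of all
walks in $S$. Every fit is then exact, so $\hat A_\infty$ equals $A$ where
$m_\pi>0$ and is $0$ elsewhere. Thus $\JD_\pi(A,\hat A_\infty)=0$, whereas
$\JD(A,\hat A_\infty)=\delta$. The inequality $\rho^{-1}\JD\le\JD_\pi$
of~\cite{LKVP} therefore holds for all dictionaries and penalties if and only if
$\delta=0$. Assumption~(a) does not force $\delta=0$ for path sampling. In the
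unweighted graph with edges $12,13,23,34,45,36$, the $5$-path $(1,2,3,4,5)$ exists
but no $5$-path contains node $6$, so $\delta=1/6$ for $k=5$.
\end{remark}

\begin{remark}[The pivot pseudocode]\label{rmk:pivot}
Algorithm~MP in~\cite{LKVP} draws $x_2,\dots,x_k$ by ordinary random-walk steps,
and both degree factors in its acceptance ratio refer to the old pivot. In general,
this gives different $p$ and $q$ from those in the analysis there. However, each
move of the pivot along an edge and each continuation of the walk still has
positive probability. It is therefore a pivot chain in our sense, and
Theorem~\ref{thm:main} applies to it with its own target $p(x_1)q(\x)$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{LKVP}
H.~Lyu, Y.~H. Kureh, J.~Vendrow, and M.~A. Porter.
Learning low-rank latent mesoscale structures in networks.
\emph{Nature Communications} \textbf{15}, 224 (2024). arXiv:2102.06984.
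(Theorem~F.10 is numbered 7.10 in an earlier arXiv version.)

\bibitem{LNB}
H.~Lyu, D.~Needell, and L.~Balzano.
Online matrix factorization for Markovian data and applications to network
dictionary learning.
\emph{Journal of Machine Learning Research} \textbf{21} (2020). arXiv:1911.01931.

\bibitem{LMS}
H.~Lyu, F.~M\'emoli, and D.~Sivakoff.
Sampling random graph homomorphisms and applications to network data analysis.
\emph{Journal of Machine Learning Research} \textbf{24} (2023). arXiv:1910.09483.

\bibitem{EA}
M.~Elad and M.~Aharon.
Image denoising via sparse and redundant representations over learned dictionaries.
\emph{IEEE Transactions on Image Processing} \textbf{15}, 3736--3745 (2006).

\bibitem{MJ}
R.~Moulton and Y.~Jiang.
Maximally consistent sampling and the Jaccard index of probability distributions.
arXiv:1809.04052 (2018).

\bibitem{W}
M.~Wrochna.
Reconfiguration in bounded bandwidth and treedepth.
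arXiv:1405.0847 (2014).

\bibitem{N}
J.~R. Norris.
\emph{Markov Chains} (Cambridge University Press, 1997).

\end{thebibliography}

\end{document}
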